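# All cut facets of the relaxed Non-Disjoint m-Ring-Star polytope on complete graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fouilhoux and Questel studied when two families of connectivity inequalities define facets of the relaxed Non-Disjoint m-Ring-Star polytope of a complete graph with at least five nodes. In the same setting, we determine all the facets that contain the origin and whose edge support lies in one cut, with no restriction on the coefficients. They are obtained from the facets of knapsack polyhedra with at most two set-up variables, and some of them mix edge and node connectivity. The classification contains the two earlier families as special cases and corrects their published facet conditions. It carries over to the unrelaxed polytope when m − 2 rings can serve all the clients and every cable has at least m fibers. For integer demands, we show how to optimize in pseudo-polynomial time over a relaxation satisfying all these facets.

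**Keywords.** Ring-star problem, facet, connectivity inequality, knapsack polytope, separation.

**Mathematics Subject Classification.** 90B10, 90C10, 90C57.

## 1. Introduction

An urban SDH network serves its clients through fiber rings of bounded bandwidth, and several rings may run along one cable. Fouilhoux and Questel [4] modeled its design as follows. A mixed graph $G=(V,E,A)$ has a depot $0$ and a set $U$ of clients with demands $d_i$. An arc $(i,j)\in A$, with $i\in U$ and $j\ne 0$, allows client $i$ to be assigned to node $j$. A *ring* is an elementary cycle through $0$. A *load* is a set of arcs, at most one per client, of total demand at most $Q$. A *ring-star* $(R,L)$ is a ring together with a load whose heads lie on it. The Non-Disjoint m-Ring-Star Problem (NDRSP) asks for a cheapest way to serve all the clients with $m$ ring-stars, each edge $e$ being used at most $\gamma_e$ times.

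Polyhedral approaches are given in [8, 9] for one ring and in [1] for disjoint rings. For the NDRSP, the only facet results we know are those of [4]. The main ones, Theorems 5.7 and 5.8 there, concern inequalities that compare the flow across a cut with the assignments of a set of pairwise incompatible clients.

We replace these two theorems by a complete classification. As in [4], the graph is complete with at least five nodes, and clients may be left unserved. For every cut, Theorems 3.4 and 3.5 give all the facets through the origin whose edge support lies in that cut, in terms of facets of knapsack polyhedra. Every nontrivial knapsack facet contributes, whereas [4] uses only clique inequalities. There are also facets with several distinct positive edge coefficients. The classification shows that Theorem 5.8 of [4] fails in general, and that Theorem 5.7 needs an amendment in one case.

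Several ingredients come from earlier work. Deleting a node from a cut is classical in survivable network design [6]. Knapsack coefficients appear in the knapsack large multistar inequalities of Letchford, Eglese and Lysgaard [10] for vehicle routing. Letchford and Salazar-González [11] enforce those inequalities in pseudo-polynomial time, and we borrow their idea in Section 4. Related facets of cardinality constrained cycle polytopes are studied in [3, 7].

Section 2 recalls the formulation and introduces the inequalities. Section 3 proves the classification and its consequences. Section 4 deals with separation.

We use the following notation. Throughout, $S$ is a nonempty subset of $V\setminus\{0\}$, $T=V\setminus S$, and $\delta(S)$ is the set of edges between $S$ and $T$. For $N\subseteq V$, $A(N)$ is the set of arcs with head in $N$, $U(N)$ is the set of clients having such an arc, and $y_i(N)=\sum_{j\in N:(i,j)\in A}y_{ij}$. Incidence vectors are denoted by $\chi$. A vector indexed by a subset of $E$ or $A$ is extended by zeros.

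**Standing assumptions.** The graph $(V,E)$ is complete, $|V|\ge5$, $\gamma_e\ge1$, $0<d_i\le Q$, and every client has at least one arc.

## 2. Natural formulation and valid inequalities

The formulation of [4] has binary variables $x_e^t$ and $y^t_{ij}$, for $t=1,\dots,m$, subject to

$$\sum_t y_i^t(V)=1\qquad\forall i\in U,\tag{2.1}$$

$$\sum_i d_i\,y_i^t(V)\le Q\qquad\forall t,\tag{2.2}$$

$$x^t(\delta(j))\le2\qquad\forall j\in V,\ \forall t,\tag{2.3}$$

$$\sum_t x_e^t\le\gamma_e\qquad\forall e\in E,\tag{2.4}$$

$$x^t(\delta(S))\ge2y_i^t(S)\qquad\forall S,\ \forall i\in U,\ \forall t.\tag{2.5}$$

Let $\mathcal P^=$ be the convex hull of its solutions. The *relaxed polytope* $\mathcal P$ is defined in the same way with "$\le$" in (2.1). We omit the index $t$ in inequalities that involve a single ring.

A nonempty set $C\subseteq U(S)$ is a *2-cover set* if $d_i+d_j>Q$ for all distinct $i,j\in C$. The two families studied in [4] are

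$$x(\delta(S))\ge2\sum_{i\in C}y_i(S),\tag{2.6}$$

$$x(\delta(S)\setminus\{e\})\ge\sum_{i\in C}y_i(S),\qquad e\in\delta(S).\tag{2.7}$$

• *Elementary weights*

The following vectors are the *elementary weights* of $S$:

$$\rho^\emptyset=\tfrac12\chi^{\delta(S)},\qquad \rho^u=\chi^{\delta(S)\setminus\delta(u)}\quad(u\in T\setminus 0),\qquad \rho^{0v}=\chi^{\delta(S)\setminus\{0v\}}\quad(v\in S).$$

Each of them gives weight at least $1$ to every ring that meets $S$. Indeed, such a ring contains two internally disjoint paths from $0$ to a node of $S$, and deleting $u$ or $0v$ destroys at most one of them.

For $v\in S$ and $|S|\ge2$, we set $\tau^v=\chi^{\delta(S)\setminus\delta(v)}$. This is the elementary weight $\rho^v$ of the set $S\setminus v$. When $T=\{0,u\}$, we set $\omega=\chi^{\delta(u)\setminus\{0u\}}$, which is an elementary weight of $\{u\}$.

• *Knapsack polyhedra*

Let $K(N)\subseteq\mathbb R^{A(N)}$ be the convex hull of the loads contained in $A(N)$. We call $\pi$ a *knapsack facet for $N$* if $\pi\xi\le1$ defines a facet of

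$$KP(N)=\operatorname{conv}\{\xi\in\{0,1\}^{U(N)}:d\xi\le Q\}.$$

Since $KP(N)$ is full-dimensional and down-closed, all its facets other than $\xi_i\ge0$ have this form, with $\pi\ge0$.

**Lemma 2.1.** *The facets of $K(N)$ other than $y_{ij}\ge0$ are the inequalities $\sum_i\pi_iy_i(N)\le1$, where $\pi$ is a knapsack facet for $N$.*

*Proof.* A vector $y\ge0$ lies in $K(N)$ if and only if $(y_i(N))_i\in KP(N)$. For the "if" part, write $(y_i(N))_i$ as a convex combination of feasible client sets, and let each selected client choose its arc independently, in proportion to $y$. The stated inequalities and $y\ge 0$ therefore describe $K(N)$. None of the stated inequalities is redundant, because keeping one arc per client gives back $KP(N)$. □

We also use two full-dimensional cones, in which $z_1$ and $z_2$ act as set-up variables.

For $v\in S$ and $|S|\ge2$, the cone $\mathcal K_2(S,v)\subseteq\mathbb R^2\times\mathbb R^{A(S)}$ has coordinates $(z_0,z_1,y)$. It is generated by the unit vectors of $z_0$ and $z_1$, the vectors $(1,0,\chi^L)$ for loads $L\subseteq A(\{v\})$, and the vectors $(1,1,\chi^L)$ for loads $L\subseteq A(S)$.

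For $T=\{0,u\}$ and $v\in S$, put

$$N_1=\{u,v\},\quad N_2=S,\quad N_3=S\cup\{u\},\qquad \zeta_1=(1,0,1),\quad\zeta_2=(1,1,0),\quad\zeta_3=(1,1,1).$$

The cone $\mathcal K_3(u,v)\subseteq\mathbb R^3\times\mathbb R^A$ has coordinates $(z_0,z_1,z_2,y)$. It is generated by the unit vectors $\mathbf e_0,\mathbf e_1,\mathbf e_2$ of $z_0,z_1,z_2$ and the vectors $(\zeta_k,\chi^L)$ for loads $L\subseteq A(N_k)$, $k=1,2,3$.

• *Knapsack connectivity inequalities*

**Lemma 2.2.** *Let $\rho$ be an elementary weight of $S$. The following inequalities hold for every ring-star, and their edge coefficients are nonnegative:*

$$\alpha\rho x\ge by,\quad\text{if } \alpha\ge by\text{ is valid for }K(S);\tag{2.8}$$

$$(\alpha\rho+\beta\tau^v)x\ge by,\quad\text{if }\alpha z_0+\beta z_1\ge by\text{ is valid for }\mathcal K_2(S,v);\tag{2.9}$$

$$(\alpha\rho+\beta\tau^v+\eta\omega)x\ge by,\quad\text{if }\alpha z_0+\beta z_1+\eta z_2\ge by\text{ is valid for }\mathcal K_3(u,v).\tag{2.10}$$

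*In (2.10) it is assumed that $T=\{0,u\}$.*

*Proof.* The hypotheses imply $\alpha,\beta,\eta\ge0$. Let $(R,L)$ be a ring-star.

In (2.8) and (2.9), the right-hand side vanishes if $R$ misses $S$. Otherwise $\rho(R)\ge1$, which proves (2.8), and also (2.9) when $R$ meets $S$ only in $v$. If $R$ meets $S\setminus v$, then $\tau^v(R)\ge1$ as well, and $b(L)\le\alpha+\beta$.

In (2.10), every ring meets $S$. The vector $(\rho(R),\tau^v(R),\omega(R))$ is at least $\zeta_1$ if $R$ is the triangle $0uv$, at least $\zeta_2$ if $R$ misses $u$, and at least $\zeta_3$ otherwise. In each case $L$ lies in the corresponding set $A(N_k)$. □

By Lemma 3.1 below, these inequalities are valid for $\mathcal P$.

**Example 2.3.** Let $V=\{0,\dots,4\}$ and $m\ge2$. The only client is $4$, with the single arc $(4,4)$ of cost $0$. The edges of the triangles $012$ and $234$ cost $0$, and the other edges cost $1$. For every $t$, set $y^t_{44}=1/m$, and set $x^t=1/m$ on the two triangles and $0$ elsewhere. This point satisfies (2.1)–(2.7) and costs $0$. The inequalities $\rho^2x^t\ge y_{44}^t$ for $S=\{3,4\}$ raise the lower bound to the optimal value $1$.

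## 3. Polyhedral study

### 3.1. Basic properties

Let $\mathcal D\subseteq\mathbb R^E\times\mathbb R^A$ be the cone generated by the vectors $(\chi^e,0)$, $e\in E$, and the incidence vectors of ring-stars. It is full-dimensional, since every single arc is the load of some ring-star.

**Lemma 3.1.** *The cone generated by $\mathcal P$ is $\mathcal D^m$. Hence the facets of $\mathcal P$ through the origin are the inequalities $ax^t\ge by^t$ such that $ax\ge by$ is a facet of $\mathcal D$. Apart from the nonnegativity constraints, they satisfy $a\ge0$, $b\ge0$ and $b\ne0$.*

*Proof.* Take an integer point of $\mathcal P$ and an index $t$ with $y^t\ne0$. By (2.3) and (2.5), the component of $0$ in $x^t$ is a ring containing every head used by $y^t$. Thus $(x^t,y^t)\in\mathcal D$, and this also holds when $y^t=0$. Conversely, a generator of $\mathcal D$ placed in position $t$, with zeros elsewhere, is a point of $\mathcal P$.

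The generators $(\chi^e,0)$ give $a\ge0$. A facet other than $y_{ij}\ge0$ contains a ring-star using $(i,j)$, and deleting this arc shows that $b_{ij}\ge0$. If $b=0$, the facet is some $x_e\ge0$. □

A *cut facet for $S$* is a facet $ax\ge by$ of $\mathcal D$, other than a nonnegativity constraint, such that $a$ vanishes outside $\delta(S)$. We identify inequalities that differ by a positive factor.

**Remark 3.2.** The facets of a full-dimensional polytope or polyhedral cone are the extreme rays of its cone of valid inequalities. We will use three elementary facts.

(a) Let $ax\ge by$ be a cut facet. Suppose that $a^1x\ge by$ and $a^2x\ge by$ are valid, and that $a$ dominates a convex combination of $a^1$ and $a^2$. Then $a\in\{a^1,a^2\}$, by extremality and because $b\ne0$.

(b) If (2.8), (2.9) or (2.10) is a facet, then so is the knapsack inequality it comes from, provided the weights involved are linearly independent. Indeed, the substitution is then linear and injective, and it preserves validity. Independence holds in all our uses.

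(c) For a facet of $\mathcal K_2$ or $\mathcal K_3$ with $b\ne0$, the $z$-parts of the tight generators span the whole $z$-space. Indeed, these generators span a hyperplane which projects onto that space.

• *Pairs of cut edges*

Let $S^*=S\cup\{u\}$ if $T=\{0,u\}$, and $S^*=S$ otherwise. The following table defines the *pairs* of edges of $\delta(S)$ and their *ranges*.

| Cut | Pair | Range |
|---|---|---|
| $S$ or $T$ is a singleton | any two cut edges | $S$ |
| $\lvert S\rvert\ge2$, $\lvert T\rvert\ge3$ | two disjoint cut edges, or two cut edges at $0$ | $S$ |
| | two cut edges at $v\in S$ | $\{v\}$ |
| $T=\{0,u\}$ | $\{0w,uw'\}$ with $w\ne w'$ | $S\cup\{u\}$ |
| | $\{0w,0w'\}$ | $S$ |
| | $\{0w,uw\}$ | $\{u,w\}$ |

Since the graph is complete, every pair is the set of cut edges of a ring that visits its whole range.

Conversely, every ring $R$ meeting $S$ contains a pair whose range includes all the nodes of $R$ in $S^*$. Suppose first that $R$ has exactly two cut edges. If they have a common end, it is the only node of $R$ on its side of the cut, and so it is $0$ when it lies in $T$. The two edges thus form a suitable pair. If $R$ has at least four cut edges, two of them are disjoint and form a pair of range $S^*$.

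Given $b\ge0$, let $h(N)$ be the maximum of $b(L)$ over the loads $L\subseteq A(N)$. We call the maximizers *optimal for $N$*. If $|T|\ge3$, every node of $T$ lies on a ring inside $T$. Consequently, for $a\ge0$ supported on $\delta(S)$, the inequality $ax\ge by$ is valid if and only if $b$ is supported on $A(S^*)$ and

$$a_e+a_f\ge h(N)\quad\text{for every pair }\{e,f\}\text{ of range }N.\tag{3.1}$$

Let $\Gamma$ be the graph with vertex set $\delta(S)$ whose edges are the pairs that are tight in (3.1). We say that $\Gamma$ is *rigid* if each of its components contains an odd cycle or a vertex $e$ with $a_e=0$.

**Lemma 3.3.** *Let $ax\ge by$ be valid for $\mathcal D$, with $a$ supported on $\delta(S)$, $b\ge0$ and $b\ne0$. Let $a'x=b'y$ be an equation that holds on the face it defines.*

*(i) If the face is a facet, then $\Gamma$ is rigid.*

*(ii) We have $a'_e=0$ whenever $a_e=0$, and $b'$ is supported on $A(S^*)$. Moreover, $a'_e+a'_f=b'(L)$ for every tight pair $\{e,f\}$ and every load $L$ optimal for its range.*

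*(iii) If $\Gamma$ is rigid and $b'=cb$ for a scalar $c$, then $a'=ca$.*

*Proof.* (i) Suppose that a component is bipartite and has only positive weights. Add $\varepsilon$ to $a$ on one side and subtract it on the other. For small $\varepsilon$ of either sign, (3.1) and $a\ge0$ still hold. The inequality is therefore not extreme.

(ii) Use in turn the tight generators $(\chi^e,0)$, the rings inside $T$ carrying one arc, and the rings associated with tight pairs.

(iii) By (ii), the vector $a'-ca$ vanishes where $a$ does, and takes opposite values on adjacent vertices of $\Gamma$. By rigidity it is zero. □

To prove that such an inequality is a facet, it thus suffices to show that $\Gamma$ is rigid and that $b'$ must be a multiple of $b$.

### 3.2. Connectivity inequalities

A knapsack facet $\pi$ for $S$ is *attained at $v\in S$* if some set $I\subseteq U(\{v\})$ satisfies $d(I)\le Q$ and $\pi(I)=1$.

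**Theorem 3.4.** *If $|S|=1$ or $|T|=1$, the cut facets for $S$ are exactly the inequalities*

$$\rho x\ge\sum_i\pi_iy_i(S),\tag{3.2}$$

*where $\rho$ is an elementary weight of $S$ and $\pi$ is a knapsack facet for $S$.*

*If $|S|\ge2$ and $|T|\ge3$, the cut facets for $S$ are exactly the following.*

*(A) The inequalities (3.2), subject to two conditions. If $\rho=\rho^{0v}$, then $\pi$ is attained at $v$. If $\rho=\rho^\emptyset$ and $|S|=2$, then $\pi$ is attained at some node of $S$.*

*(B) The inequalities $\tau^vx\ge\sum_i\pi_iy_i(S\setminus v)$, where $v\in S$ and $\pi$ is a knapsack facet for $S\setminus v$.*

*(C) The inequalities $(\alpha\rho+\beta\tau^v)x\ge by$, where $v\in S$, $\rho$ is $\rho^\emptyset$, $\rho^{0v}$ or some $\rho^u$, and $\alpha z_0+\beta z_1\ge by$ is a facet of $\mathcal K_2(S,v)$ with $\alpha,\beta>0$.*

*Proof. Necessity.* Let $ax\ge by$ be a cut facet and put $\mu=h(S)>0$. Let $uv$, with $u\in T$ and $v\in S$, be a cut edge of minimum weight $\theta$. If $\theta\ge\mu/2$, then $a=\mu\rho^\emptyset$ by Remark 3.2(a). Otherwise, put $\bar\rho=\rho^u$ if $u\ne0$, and $\bar\rho=\rho^{0v}$ if $u=0$.

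Suppose that $S$ or $T$ is a singleton. When $\theta<\mu/2$, every other cut edge has weight at least $\mu-\theta$, so that

$$a\ge2\theta\rho^\emptyset+(\mu-2\theta)\bar\rho.$$

In all cases $a/\mu$ is thus elementary, by Remark 3.2(a). Remark 3.2(b) and Lemma 2.1 give (3.2).

Now let $|S|\ge2$, $|T|\ge3$ and $\theta<\mu/2$. Below, $u'$ ranges over $T\setminus u$ and $w$ over $S\setminus v$. Put

$$p=\min\{\mu-\theta,\ \min_{u'}a_{u'v}\}.$$

Then $\theta\le p\le\mu-\theta$. From (3.1) we obtain $\theta+p\ge h(\{v\})$ and $a_{u'w}\ge\mu-\theta$. If $u=0$, we also obtain $a_{uw}\ge\mu-\theta$. If $u\ne0$, then $a_{uw}\ge\mu-p$. This follows from the minimality of $\theta$ when $p=\mu-\theta$, and from a pair $\{u'v,uw\}$ otherwise. Comparing the four kinds of edges, we get

$$a\ge2\theta\rho^\emptyset+(p-\theta)\bar\rho+(\mu-\theta-p)\tau^v.$$

Set $\alpha=\theta+p$ and $\beta=\mu-\alpha$. Then $\alpha z_0+\beta z_1\ge by$ is valid for $\mathcal K_2(S,v)$. By Lemma 2.2 and Remark 3.2(a),

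$$a=\alpha\rho+\beta\tau^v\quad\text{with }\rho\in\{\rho^\emptyset,\bar\rho\}.$$

The case $\theta\ge\mu/2$ has this form too, with $\beta=0$.

We now apply Remark 3.2(b). If $\alpha,\beta>0$, we obtain (C). If $\alpha=0$, then $b$ vanishes on $A(\{v\})$, so the inequality is (2.8) for $S\setminus v$ and we obtain (B). If $\beta=0$, we obtain (3.2).

The conditions in (A) follow from Lemma 3.3(i). If $\rho=\rho^{0v}$ and $\pi$ is not attained at $v$, every other cut edge at $v$ has positive weight and is isolated in $\Gamma$. If $\rho=\rho^\emptyset$, $|S|=2$ and $\pi$ is attained at neither node, then $\Gamma$ is bipartite and all weights are positive.

*Sufficiency.* Consider first (3.2). There is a tight pair of range $S$. By Lemma 3.3(ii), $b'$ is constant on the facet $by=1$ of $K(S)$, so it is a multiple of $b$. It remains to check that $\Gamma$ is rigid.

If $S$ or $T$ is a singleton, then either $\Gamma$ is complete with at least four vertices, or a vertex of weight zero is adjacent to all the others. For (A) there are four cases.

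- If $\rho=\rho^u$, each cut edge of positive weight is disjoint from a cut edge at $u$, hence adjacent to it in $\Gamma$.
- If $\rho=\rho^{0v}$, all other cut edges are adjacent to $0v$.
- If $\rho=\rho^\emptyset$ and $|S|\ge3$, each cut edge is one of three disjoint cut edges, and these form a triangle of $\Gamma$.
- If $\rho=\rho^\emptyset$, $|S|=2$ and $\pi$ is attained at $v$, the cut edges at $v$ form a clique of size at least three. Every other cut edge has a neighbor in it.

Family (B) is (3.2) for the set $S\setminus v$ with the weight $\rho^v$, which has just been treated.

Consider (C). We have $b\ge0$ as in Lemma 3.1, and $b\neq0$ since $\alpha,\beta>0$. The unit vectors are not tight, so Remark 3.2(c) gives $h(\{v\})=\alpha$ and $h(S)=\alpha+\beta$.

- If $\rho=\rho^\emptyset$, the cut edges at $v$ form a clique of $\Gamma$, and every other cut edge has a neighbor in it.
- If $\rho=\rho^{0v}$, all other cut edges are adjacent to $0v$.
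- If $\rho=\rho^u$, then $a_{uv}=0$, and the pairs $\{uv,u'v\}$, $\{uv,u'w\}$ and $\{u'v,uw\}$ are tight for all $u'\ne u$ and $w\ne v$.

In each case $\Gamma$ is rigid and there are tight pairs of both ranges. Hence $b'$ takes a constant value $c_1$ on the loads optimal for $\{v\}$, and a constant value $c_2$ on those optimal for $S$. The equation $c_1z_0+(c_2-c_1)z_1=b'y$ then holds on the given facet of $\mathcal K_2(S,v)$. So $b'$ is a multiple of $b$. □

The remaining cuts have $T=\{0,u\}$. They behave differently, because a ring cannot visit $u$ without entering $S$. For an inequality valid for $\mathcal K_3(u,v)$, we say that *level $k$ is reached* if $h(N_k)=(\alpha,\beta,\eta)\cdot\zeta_k$.

**Theorem 3.5.** *Let $T=\{0,u\}$. The cut facets for $S$ are exactly the inequalities (2.10) that come from a facet of some $\mathcal K_3(u,v)$ with $b\ge0$, $b\ne0$, and satisfy one of the following conditions:*

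*(i) $\alpha>0$, $\rho=\rho^\emptyset$, and level 2 is reached;*

*(ii) $\alpha>0$, $\rho=\rho^{0v}$, and levels 1 and 2 are reached;*

*(iii) $\alpha>0$, $\rho=\rho^u$, and $\eta=0$;*

*(iv) $\alpha=0$, and level 3 is reached.*

*Proof. Necessity.* Let $ax\ge by$ be a cut facet and put $\mu=h(N_3)$. Truncating $a$ at $\mu$ preserves (3.1), so every weight is at most $\mu$. Choose $v\in S$ minimizing $\theta=a_{0v}$, and let $w$ range over $S\setminus v$. Put

$$p=\min\{a_{uv},\mu-\theta\},\qquad q=\min_wa_{0w}\ge\theta.$$

By (3.1),

$$a_{uw}\ge\mu-\theta,\qquad p+q\ge\mu,\qquad\theta+p\ge h(N_1),\qquad\theta+q\ge h(N_2).$$

If $\theta\le p$, put $r=\min\{q,\mu-\theta\}$. Then $p+r\ge\mu$, $\theta+r\ge h(N_2)$, and

$$a\ge2\theta\rho^\emptyset+(p+r-\mu)\rho^{0v}+(\mu-\theta-p)\tau^v+(\mu-\theta-r)\omega,$$

since the right-hand side equals $\theta,\ r,\ p,\ \mu-\theta$ on $0v,\ 0w,\ uv,\ uw$. If $\theta>p$, then

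$$a\ge2p\rho^\emptyset+(\theta-p)\rho^u+(\mu-\theta-p)\tau^v,$$

since the corresponding values are $\theta,\ \mu-p,\ p,\ \mu-\theta$.

In either case, let $\alpha$ be the sum of the first two multipliers, and let $\beta$ and $\eta$ be those of $\tau^v$ and $\omega$. The products $(\alpha,\beta,\eta)\cdot\zeta_k$ are $\theta+p,\ \theta+r,\ \mu$ in the first case, and $\theta+p,\ \mu,\ \mu$ in the second. So $\alpha z_0+\beta z_1+\eta z_2\ge by$ is valid for $\mathcal K_3(u,v)$. By Remark 3.2(a) and (b), it is a facet, and $a$ is given by one row of the following table.

| | $0v$ | $0w$ | $uv$ | $uw$ |
|---|---|---|---|---|
| (i) $\alpha>0$, $\rho^\emptyset$ | $\alpha/2$ | $\alpha/2+\beta$ | $\alpha/2+\eta$ | $\alpha/2+\beta+\eta$ |
| (ii) $\alpha>0$, $\rho^{0v}$ | $0$ | $\alpha+\beta$ | $\alpha+\eta$ | $\alpha+\beta+\eta$ |
| (iii) $\alpha>0$, $\rho^u$, $\eta=0$ | $\alpha$ | $\alpha+\beta$ | $0$ | $\beta$ |
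| (iv) $\alpha=0$ | $0$ | $\beta$ | $\eta$ | $\beta+\eta$ |

The level conditions follow from the rigidity of $\Gamma$. In row (i), $\Gamma$ is bipartite if level 2 is not reached. In row (ii), $uv$ is isolated if level 1 is not reached, and $0w$ is isolated if level 2 is not reached. In row (iv), $uw$ is isolated if level 3 is not reached.

*Sufficiency.* If $\alpha=\eta=0$, then $b$ is supported on $A(S\setminus v)$, and $by\le\beta$ is a facet of $K(S\setminus v)$ by the argument of Remark 3.2(b). If $\alpha=\beta=0$, then likewise $by\le\eta$ is a facet of $K(\{u\})$. Theorem 3.4 covers both cases, so we may assume that $\beta,\eta>0$ in (iv).

We first draw three consequences from Remark 3.2(c).

- Level 3 is reached. This is assumed in (iv). Suppose that it fails with $\alpha>0$. Then $\zeta_1$ can be a tight $z$-part only if $\beta>0$, and $\mathbf e_1$ only if $\beta=0$. The same holds for $\zeta_2$, $\mathbf e_2$ and $\eta$. So at most two tight $z$-parts occur, a contradiction.
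- If $\alpha,\beta>0$, level 1 is reached. Otherwise all tight $z$-parts lie in the span of $\zeta_2$ and $\zeta_3$.
- In (iv), level 1 or level 2 is reached. Otherwise only $\mathbf e_0$ and $\zeta_3$ occur.

We can now check that $\Gamma$ is rigid.

- In (i), the pairs $\{0v,uw\}$, $\{0w,uv\}$ and $\{0v,0w\}$ are tight, so $\Gamma$ is connected. It contains the triangle $0v,0w,uv$ if $\beta>0$, and a triangle $0v,0w,0w'$ if $\beta=0$.
- In (ii), all other cut edges are adjacent to $0v$.
- In (iii), the pairs $\{0w,uv\}$ and $\{0v,uw\}$ are tight. Either $\beta=0$ and $a_{uw}=0$, or $\{0v,uv\}$ is tight.
- In (iv), the pairs $\{0v,uw\}$ and $\{0w,uv\}$ are tight, and so is $\{0v,uv\}$ or $\{0v,0w\}$.

Let $a'x=b'y$ hold on the face. For each reached level $k$, the vector $b'$ takes a constant value $c_k$ on the loads optimal for $N_k$. This follows from Lemma 3.3(ii) and the pairs $\{0v,uv\}$, $\{0v,0w\}$, $\{0v,uw\}$. The one exception is level 2 in (iii), where it holds because the loads optimal for $N_2$ are then optimal for $N_3$.

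We claim that the constants of the levels not reached can be chosen so that

$$c_1=c_3\ \text{ if }\beta=0,\qquad c_2=c_3\ \text{ if }\eta=0,\qquad c_1+c_2=c_3\ \text{ if }\alpha=0.$$

In the first two conditions, either the constant on the left is free, or its level is reached and its optimal loads are optimal for $N_3$. The third condition never occurs together with the others. It can be met if a constant is free. If none is, then $a'_{0v}=0$ gives $a'_{uv}=c_1$ and $a'_{0w}=c_2$, and the pair $\{0w,uv\}$ gives $c_1+c_2=c_3$.

Define a linear form $\varphi$ by $\varphi(\zeta_k)=c_k$. We have $\mathbf e_1=\zeta_3-\zeta_1$, $\mathbf e_2=\zeta_3-\zeta_2$ and $\mathbf e_0=\zeta_1+\zeta_2-\zeta_3$. Hence $\varphi(z)=b'y$ holds on every tight generator of $\mathcal K_3(u,v)$, and $b'$ is a multiple of $b$. □

• *The 2-cover inequalities*

**Corollary 3.6.** *Let $C\subseteq U(S)$ be a 2-cover set.*

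*(a) If $|T|\ne2$, then (2.6) is a facet of $\mathcal P$ if and only if $C$ is a maximal 2-cover set in $U(S)$.*

*(b) If $T=\{0,u\}$, then (2.6) is a facet of $\mathcal P$ if and only if no client of $C$ has an arc into $u$ and $C$ is maximal among the pairwise incompatible subsets of $U$.*

*(c) Let $|S|\ge2$, $|T|\ge3$ and $e=uv$ with $u\in T$, $v\in S$. Then (2.7) is a facet of $\mathcal P$ if and only if $C$ is maximal in $U(S)$, $u=0$, and some client of $C$ has an arc into $v$.*

*Proof.* For $C\subseteq U(N)$, the vector $\chi^C$ is a knapsack facet for $N$ exactly when $C$ is maximal in $U(N)$. This is the usual clique argument [12]: take the singletons of $C$ and, for each other client, a feasible pair formed with a member of $C$. Moreover, $\chi^C$ is attained at $v$ exactly when a client of $C$ has an arc into $v$. Theorem 3.4 now gives (a), and (c) for $u=0$.

If $u\ne0$ in (c), then (2.7) is the sum of the valid inequality $\rho^ux\ge\sum_{i\in C}y_i(S)$ and the inequalities $x_{uw}\ge0$, $w\in S\setminus v$. So it is not a facet.

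For (b), apply Remark 3.2(b) and Theorem 3.5(i) with $(\alpha,\beta,\eta)=(1,0,0)$. Level 2 is reached. The valid inequalities of $\mathcal K_3$ with $\beta=\eta=0$ form a face of its cone of valid inequalities, and they are those of $K(N_3)$. Lemma 2.1 for $N_3$ gives the stated condition. □

Part (a) agrees with Theorem 5.7 of [4]. In case (b), that theorem asks for maximality only in $U(S)$, which overlooks clients whose only arc ends at $u$. In case (c), Theorem 5.8 of [4] asserts that maximality is enough, whereas the two further conditions are necessary.

• *Equal demands*

Suppose that all demands equal $d$, and let $\kappa=\lfloor Q/d\rfloor$. The knapsack facets for $N$ are then the unit vectors, when $\kappa\ge2$ or $|U(N)|=1$, and the constant vector $1/\kappa$, when $|U(N)|>\kappa$. Family (C) becomes explicit as well.

**Proposition 3.7.** *If all demands are equal, the facets (C) of Theorem 3.4 are the inequalities*

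$$|X|\,\rho x+(\kappa-|X|)\,\tau^vx\ \ge\ \sum_{i\in X}y_{iv}+\sum_{i\in U}y_i(S\setminus v),\tag{3.3}$$

*with $v$ and $\rho$ as in (C), $X\subseteq U(\{v\})$ and $1\le|X|<\kappa<|X\cup U(S\setminus v)|$.*

*Proof.* Write $p_i=y_i(\{v\})$ and $r_i=y_i(S\setminus v)$. We claim that $\mathcal K_2(S,v)$ is described by nonnegativity and

$$p_i+r_i\le z_0,\qquad r_i\le z_1,\qquad p(U)+r(U)\le\kappa z_0,\tag{3.4}$$

$$p(X)+r(U)\le|X|z_0+(\kappa-|X|)z_1\qquad(X\subseteq U(\{v\}),\ |X|<\kappa).\tag{3.5}$$

The generators satisfy this system. Conversely, take a solution. If $z_1>z_0$, lowering $z_1$ to $z_0$ preserves the system, so we may assume that $s=z_0-z_1\ge0$. It suffices to find $p'\in sK(\{v\})$ with $y-p'\in z_1K(S)$. This means

$$\ell_i:=\max\{0,p_i+r_i-z_1\}\le p'_i\le k_i:=\min\{p_i,s\},\qquad p(U)+r(U)-\kappa z_1\le p'(U)\le\kappa s.$$

By (3.4), all these intervals are nonempty. Two conditions remain.

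The first is $\ell(U)\le\kappa s$. It follows from $\ell_i\le s$ if at most $\kappa$ of the $\ell_i$ are positive, and from the last inequality of (3.4) otherwise.

The second is $k(U)\ge p(U)+r(U)-\kappa z_1$. With $X=\{i:p_i>s\}$, it reads $p(X)+r(U)\le|X|s+\kappa z_1$. This is (3.5) if $|X|<\kappa$, and it follows from (3.4) otherwise. The claim is proved.

A facet with $\alpha,\beta>0$ is therefore some inequality (3.5) with $X\ne\emptyset$. Let $Y=X\cup U(S\setminus v)$. If $|Y|\le\kappa$, this inequality is a sum of inequalities $p_i+r_i\le z_0$ for $i\in X$, inequalities $r_i\le z_1$ for $i\in Y\setminus X$, and a multiple of $z_1\ge0$. So it is not a facet.

If $|Y|>\kappa$, consider an equation satisfied by its tight generators. The generators $(1,1,\chi^L)$, where $L$ consists of $\kappa$ arcs of coefficient $1$, force a common coefficient $c$ on all such arcs. They also force the two $z$-coefficients to sum to $\kappa c$. The generator $(1,0,\chi^{X\times\{v\}})$ fixes the coefficient of $z_0$ at $|X|c$. Adding to it an arc $(i,v)$ with $i\notin X$ shows that this arc has coefficient $0$. Hence the inequality is a facet. □

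### 3.3. The NDRSP polytope

The facet results of [4] concern only $\mathcal P$. With two spare rings, ours also hold for $\mathcal P^=$.

**Theorem 3.8.** *Suppose that $U\neq\emptyset$, that $\gamma_e\ge m$ for all $e$, and that $U$ can be partitioned into at most $m-2$ sets of demand at most $Q$. Then $ax^t\ge by^t$ defines a facet of $\mathcal P^=$ if and only if it defines a facet of $\mathcal P$.*

*Proof.* The origin and every generator of $\mathcal D$, placed in position $t$, extend to points of $\mathcal P^=$: serve the remaining clients on other rings, taken Hamiltonian. So validity is the same for $\mathcal P^=$ and $\mathcal D$, and the projection of $\mathcal P^=$ on position $t$ is full-dimensional. A face of $\mathcal D$ of codimension at least two therefore gives a face of $\mathcal P^=$ of codimension at least two.

Conversely, let $ax\ge by$ be a facet of $\mathcal D$. It defines a proper face of $\mathcal P^=$, which contains every solution that is zero in position $t$. Consider an equation that holds on this face.

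For $s\ne t$, serve all the clients outside positions $s$ and $t$, and let position $s$ be empty or a single edge. This shows that the coefficients of $x^s$ vanish.

Next, make all the rings other than $t$ Hamiltonian, and leave ring $s$ without clients. A client $i$ may be served on any ring $s'\notin\{s,t\}$ by any of its arcs, and then moved alone to ring $s$ by any of its arcs. So the coefficient of $y^s_{ij}$, for $s\ne t$, depends only on $i$.

After subtracting multiples of (2.1), the equation involves position $t$ only. It holds at the origin and on all the tight generators of $\mathcal D$, so it is a multiple of $ax^t=by^t$. □

## 4. Separation algorithms

We now show that all the cut facets can be enforced without listing knapsack facets. Following [11], we attach a knapsack polytope to each edge. To handle family (C), we add a disjunction, in the sense of [2], on the two neighbors of $v$ in the ring.

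**Theorem 4.1.** *(a) If the demands and $Q$ are integers, one can optimize a linear function, in time polynomial in the input size and $Q$, over a relaxation of $\mathcal P^=$ that satisfies (2.1)–(2.5) and every cut facet.*

*(b) If the demands are equal, then for any nonnegative rational point one can, in polynomial time, either find a violated valid inequality or certify that every cut facet is satisfied.*

*Proof.* (a) Loads correspond to paths in the usual dynamic programming network, whose nodes are pairs (client, capacity used). Hence a condition $y\in sK(N)$, with $s\geq 0$ variable, has a flow formulation of size $O(|A|Q)$, and so has $\mathcal K_3(u,v)$. We enforce the facets of Theorem 3.5 by requiring $(\rho x,\tau^vx,\omega x,y)\in\mathcal K_3(u,v)$ for the $O(|V|^2)$ choices of $u$, $v$ and $\rho$. These conditions are valid by Lemma 2.2.

For the other facets, fix $t$ and $v\ne0$, and write $K=K(V\setminus0)$. A *state* $\sigma$ is either the empty set or a two-element subset of $V\setminus v$. For each state we introduce nonnegative variables $s^\sigma\in\mathbb R$, $x^\sigma\in\mathbb R^E$, $y^\sigma\in\mathbb R^A$, and $Y^{\sigma,e}\in\mathbb R^A$ for $e\in E$. We impose:

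1. $x\ge\sum_\sigma x^\sigma$ and $y=\sum_\sigma y^\sigma$.
2. $x^\sigma_{vj}=s^\sigma$ for $j\in\sigma$, $x^\sigma_{vj}=0$ for $j\notin\sigma$, and $y^\emptyset=0$ on $A(\{v\})$.
3. $y^\sigma\in s^\sigma K$ and $Y^{\sigma,e}\in x^\sigma_eK$.
4. $\sum_e\rho_eY^{\sigma,e}_{ij}\ge y^\sigma_{ij}$ for every arc $(i,j)$ and every elementary weight $\rho$ of a set containing $j$.
5. $\rho x^\sigma\ge s^\sigma$ for every elementary weight $\rho$ of a set meeting $\sigma$.

Every point of $\mathcal D$ extends to a solution. Indeed, for a ring-star $(R,L)$, let $\sigma$ be the set of neighbors of $v$ in $R$. Take $s^\sigma=1$, $x^\sigma=\chi^R$, and $y^\sigma=Y^{\sigma,e}=\chi^L$ for $e\in R$, with all the other new variables zero. Additional edges are allowed by constraint 1.

Let $b\ge0$ be supported on $A(N)$, and let $\rho$ be an elementary weight of $N$. Constraints 3 and 4 give

$$by^\sigma\le\sum_e\rho_e\,bY^{\sigma,e}\le h(N)\,\rho x^\sigma.\tag{4.1}$$

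Summing over $\sigma$ yields (3.2) and family (B).

Now consider a facet $ax\ge by$ of type (C) with special node $v$. It suffices to prove it for each $(x^\sigma,y^\sigma)$.

If $\sigma$ meets $S$, then it meets $S\setminus v$. Constraints 5 and 3 give $ax^\sigma\ge(\alpha+\beta)s^\sigma\ge by^\sigma$.

Otherwise, $x^\sigma$ vanishes between $v$ and $S\setminus v$. If $\sigma\neq\emptyset$, the cut edges at $v$ contribute at least $\alpha s^\sigma$ to $ax^\sigma$, while the arcs into $v$ contribute at most $\alpha s^\sigma$ to $by^\sigma$. If $\sigma=\emptyset$, both contributions are zero. Let $\rho'$ be the weight $\rho^u$ of $S\setminus v$ if $\rho=\rho^u$, and the weight $\rho^\emptyset$ of $S\setminus v$ otherwise. The remaining cut edges contribute at least $(\alpha+\beta)\rho'x^\sigma$. By (4.1), this is at least the contribution of the arcs into $S\setminus v$.

We impose this system for all $t$ and $v$. Once the deleted node or edge is fixed, constraints 4 and 5 are separated by minimum cut computations, and so is (2.5). The number of variables and of other constraints is polynomial in the input size and $Q$. Since polynomial-time separation implies polynomial-time optimization over rational polyhedra [5], part (a) follows.

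(b) We may take unit demands and an integer $Q\le|U|$. The conditions involving $\mathcal K_3$ are then separated by linear programming.

For the facets of Theorem 3.4, fix the type of weight and the nodes $u$ and $v$, when they occur. Fix also a client, the constant vector $1/\kappa$, or the cardinality of $X$ in (3.3). In the last case the best $X$ consists of the clients with the largest $y_{iv}$, whatever $S$ is. There are polynomially many choices.

Each choice leaves the minimization of

$$\sum_{e\in\delta(S)}c_ex_e-\sum_{j\in S}g_j,$$

where $c,g\ge0$ do not depend on $S$ and at most three nodes have a prescribed side. Joining each node $j$ to a new sink with capacity $g_j$ turns this into a minimum cut problem. Every inequality examined is valid by Lemma 2.2. □

## 5. Concluding remarks

For complete graphs, we have classified the facets of the relaxed NDRSP polytope that contain the origin and are supported on one cut. Their edge coefficients are combinations of at most three elementary weights, and their assignment coefficients come from knapsack polyhedra. Since Theorem 3.4 uses every nontrivial knapsack facet, a fully explicit list for arbitrary demands would require one for the knapsack polytope itself.

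The inequalities remain valid on sparse graphs, where the missing edge variables are zero, but we make no claim about their facet status there. Facets whose support lies in no single cut, and a computational evaluation within Branch-and-Cut, are left for future work.

## References

[1] R. Baldacci, M. Dell'Amico and J.J. Salazar González, The capacitated m-ring-star problem. *Oper. Res.* **55** (2007) 1147–1162.

[2] E. Balas, Disjunctive programming. *Ann. Discrete Math.* **5** (1979) 3–51.

[3] P. Bauer, J. Linderoth and M. Savelsbergh, A branch and cut approach to the cardinality constrained circuit problem. *Math. Program.* **91** (2002) 307–348.

[4] P. Fouilhoux and A. Questel, A branch-and-cut for the Non-Disjoint m-Ring-Star Problem. *RAIRO-Oper. Res.* **48** (2014) 167–188.

[5] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer (1988).

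[6] M. Grötschel, C.L. Monma and M. Stoer, Facets for polyhedra arising in the design of communication networks with low-connectivity constraints. *SIAM J. Optim.* **2** (1992) 474–504.

[7] V. Kaibel and R. Stephan, On cardinality constrained cycle and path polytopes. arXiv:0710.3036 (2007).

[8] S. Kedad-Sidhoum and V.H. Nguyen, An exact algorithm for solving the ring star problem. *Optimization* **59** (2010) 125–140.

[9] M. Labbé, G. Laporte, I. Rodríguez Martín and J.J. Salazar González, The ring star problem: polyhedral analysis and exact algorithm. *Networks* **43** (2004) 177–189.

[10] A.N. Letchford, R.W. Eglese and J. Lysgaard, Multistars, partial multistars and the capacitated vehicle routing problem. *Math. Program.* **94** (2002) 21–40.

[11] A.N. Letchford and J.J. Salazar-González, Stronger multi-commodity flow formulations of the capacitated vehicle routing problem. *Eur. J. Oper. Res.* **244** (2015) 730–738.

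[12] M.W. Padberg, On the facial structure of set packing polyhedra. *Math. Program.* **5** (1973) 199–215.
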